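\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Corollary}[Lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newtheorem{Definition}{Definition}[section]

\def\cinP{\stackrel{P}{\to}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\cT{\mathcal{T}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cC{\mathcal{C}}
\def\cU{\mathcal{U}}
\def\cG{\mathcal{G}}
\def\bu{\boldsymbol{u}}
\def\bzero{\boldsymbol{0}}
\def\supp{\operatorname{supp}}

\begin{document}

\title[Limit Sets of QQ Plots]{QQ Plots of Heavy Tailed Data:\\
Large Deviations and Almost Sure Limit Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

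\begin{abstract}
The QQ plot of the logarithms of the $k$ largest of $n$ observations is a
standard check for a heavy tail. As a random closed set, it is known to
converge in probability to a ray when $1-F$ is regularly varying,
$k\to\infty$ and $k/n\to0$. With no further assumption on $F$ or on
$k=k_n$, we show that the plot obeys a large deviation principle in the Fell
topology, and we find all of its almost sure limit points. They are described
by a relative entropy ball whose radius is the exponent of convergence of a
series built from $(k_n)$. We also find the almost sure limit points of the
whole rescaled plot in the Hausdorff metric, and those of the least squares
slope. For nondecreasing $k_n$, the plot, the slope and the rescaled plot
converge almost surely exactly when $k_n$, $k_n/\log k_n$ and $\log k_n$,
respectively, grow faster than $\log\log n$. Conversely, convergence in
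probability of the plot to the ray, or of the slope to a positive constant,
for a single nondecreasing sequence $k_n$ forces regular variation.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Suppose we observe positive iid random variables $X_1,X_2,\dots$ with an
unknown distribution $F$, and we wish to judge whether the tail $\bar F=1-F$
decays like a power. A common first step is to order the first $n$
observations as $X_{(1)}\ge\dots\ge X_{(n)}$, keep the $k=k_n$ largest, and
draw the QQ plot
\begin{equation}\label{eqn:Sn}
\cS_n:=\Bigl\{\Bigl(\log\frac kj,\ \log\frac{X_{(j)}}{X_{(k)}}\Bigr):
1\le j\le k\Bigr\}.
\end{equation}
The sequence $(k_n)$ is taken to be \emph{intermediate}, meaning that
$k_n\to\infty$ and $k_n/n\to0$. A nearly straight plot is read as evidence of
a power tail, and the slope $LS(\cS_n)$ of the least squares line is used to
estimate the reciprocal of the tail index.

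\citet[Proposition 4.1 and its proof]{DR} justified this practice by treating
$\cS_n$ as a random closed set. They proved that if $\bar F$ is regularly
varying with index $-\alpha<0$, then
\begin{equation}\label{eqn:DR}
\cS_n\cinP\cT:=\{(x,x/\alpha):x\ge0\}
\end{equation}
in the Fell topology. This does not say how likely a misleading plot is, or
which misleading plots will be seen as the data accumulate. Our aim is to
answer both questions exactly, under the hypotheses of \eqref{eqn:DR} and no
others.

The main result is Proposition \ref{prop:main}. It shows that $\cS_n$ obeys a
large deviation principle with speed $k_n$. The rate function $I$ is a
relative entropy and vanishes only at $\cT$. Now put
\begin{equation}\label{eqn:kappa}
m_r:=\min\{k_n:2^r\le n<2^{r+1}\},\qquad
\kappa:=\inf\Bigl\{c>0:\sum_re^{-cm_r}<\infty\Bigr\}.
\end{equation}
With probability one, the set of limit points of $(\cS_n)$ is
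$\{I\le\kappa\}$ if $\kappa<\infty$, and is the closure of $\{I<\infty\}$ if
$\kappa=\infty$. In particular, \eqref{eqn:DR} holds almost surely if and only
if $\kappa=0$. No second order condition is placed on $F$, and $(k_n)$ may
oscillate arbitrarily.

The Fell topology ignores the largest observations, because they leave every
bounded window. They do appear in the whole picture $\cS_n/\log k_n$, and they
have the greatest leverage on the least squares line. We determine the almost
sure behavior of these two objects as well, again for every intermediate
sequence. For nondecreasing $(k_n)$ the three criteria read
\begin{align*}
\cS_n\to\cT\ \text{ a.s.}
&\iff k_n/\log\log n\to\infty,\\
LS(\cS_n)\to1/\alpha\ \text{ a.s.}
&\iff k_n/(\log\log n\,\log\log\log n)\to\infty,\\
\cS_n/\log k_n\ \text{ converges a.s. (Hausdorff)}
&\iff \log k_n/\log\log n\to\infty.
\end{align*}
So a plot can converge to the correct ray almost surely while its least
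squares slope is almost surely unbounded.

Earlier refinements of \eqref{eqn:DR} concern fluctuations of order
$k^{-1/2}$. \citet{DG} obtained a Gaussian limit for the plot, and they and
\citet{Drees} constructed confidence bands, under conditions which make the
bias negligible. On the almost sure side, the role of $\log\log n$ for
intermediate order statistics goes back to \citet{Kiefer}, and \citet{DHM}
established it for the Hill estimator. The sufficiency of
$k_n/\log\log n\to\infty$ in the first line above is essentially contained in
that work. The closest predecessor of our limit set is the functional law of
\citet{DM} for the uniform tail empirical and quantile processes with
$k_n\sim c\log\log n$. We go beyond it by allowing every intermediate
sequence, in which generality $k_n/\log\log n\to\infty$ is no longer necessary
for convergence. We also identify the limits as closed sets, which carry more
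information than quantile functions (Example \ref{eg:limits}).

Large deviations have been studied for the order statistics of a full sample
by \citet{DMT}, for the Hill estimator by \citet{Cheng} and \citet{GPZ}, and
for kernel and weighted least squares estimators by \citet{Viharos}. For weak
consistency and asymptotic normality of least squares slopes see
\citet{KR}, \citet{BVT}, \citet{SS} and \citet{CV}. Converse theorems are due
to \citet{Mason} for the Hill estimator and to \citet{GR} for the mean excess
plot.

Section \ref{sec:prelim} collects the facts we need about closed sets, entropy
and regular variation. Section \ref{sec:pareto} deals with Pareto data. It
contains the main tool, Proposition \ref{prop:transfer}, which turns
probability estimates into almost sure statements for an arbitrary
intermediate sequence. Section \ref{sec:rv} treats the plot for a general
regularly varying tail, and Section \ref{sec:ls} treats the slope. In Section
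\ref{sec:converse} we show that regular variation is also necessary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Closed sets and plots}
Let $\F$ be the space of closed subsets of $\R^2$ with the Fell topology. A
base for this topology consists of the classes of sets which miss a given
compact set and hit each of finitely many given open sets. The space $\F$ is
compact and metrizable, and we fix a compatible metric $d$. We have $A_n\to A$
if and only if
\begin{itemize}
\item[(F1)] each point of $A$ is the limit of a sequence of points
$a_n\in A_n$, and
\item[(F2)] if points $a_n\in A_n$ converge along a subsequence, the limit is
in $A$.
\end{itemize}
The same facts hold for closed subsets of $\R$; see
\citet[Section 1-2]{Matheron}.

An \emph{ordered vector} of length $k\ge2$ is a vector $y$ with
$y_1\ge\dots\ge y_k=0$. Its plot, its empirical measure and its set of
ordinates are
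$$
\cP(y):=\{(\log(k/j),y_j):1\le j\le k\},\qquad
\mu_y:=\frac1{k-1}\sum_{j<k}\delta_{y_j},\qquad
B_y:=\{y_1,\dots,y_k\}.
$$

\begin{Definition}
A pair $(\mu,B)$ is \emph{admissible} if $\mu$ is an atomless probability
measure on $[0,\infty)$ and $B$ is a closed set with
$\{0\}\cup\supp\mu\subset B\subset[0,\infty)$. Its QQ plot is the closed set
$$
\cQ(\mu,B):=\{(x,y)\in\R^2:\ y\in B,\ \mu(y,\infty)=e^{-x}\}.
$$
\end{Definition}

For $x>0$, the lowest point of $\cQ(\mu,B)$ with abscissa $x$ has ordinate
$\min\{y:\mu(y,\infty)\le e^{-x}\}$. Hence $\cQ(\mu,B)$ determines $\mu$. The
set $B$ records which points are present inside the jumps of this quantile
function. Weak convergence of measures is written $\Rightarrow$.

\begin{Lemma}\label{lem:cont}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $(A_n,\mu_n,B_n)=(\cP(y^n),\mu_{y^n},B_{y^n})$, where the $y^n$ are
ordered vectors whose lengths tend to infinity;
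\item[(b)] $A_n=\cQ(\mu_n,B_n)$, where the pairs $(\mu_n,B_n)$ are admissible.
\end{enumerate}
If $\mu_n\Rightarrow\mu$ with $\mu$ atomless, and $B_n\to B$, then $(\mu,B)$
is admissible and $A_n\to\cQ(\mu,B)$.
\end{Lemma}

\begin{proof}
Clearly $0\in B\subset[0,\infty)$. An open set meeting $\supp\mu$ has positive
$\mu_n$-measure for large $n$, and so meets $B_n$. Thus $\supp\mu\subset B$.

Since $\mu$ is atomless, both $\mu_n(y,\infty)$ and $\mu_n[y,\infty)$ converge
to $\mu(y,\infty)$ uniformly in $y$. It follows that
\begin{equation}\label{eqn:unif}
\sup_{(x,y)\in A_n}|e^{-x}-\mu(y,\infty)|\to0.
\end{equation}
This is immediate in case (b). In case (a), with $k$ the length of $y^n$, the
number $(j-1)/(k-1)$ lies between $\mu_n(y^n_j,\infty)$ and
$\mu_n[y_j^n,\infty)$ and is within $1/k$ of $j/k$.

Condition (F2) follows from \eqref{eqn:unif} and $B_n\to B$. For (F1), let
$(x,y)\in\cQ(\mu,B)$ and choose $b_n\in B_n$ with $b_n\to y$. As
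$\mu(y,\infty)>0$, for large $n$ there is $x_n$ with $(x_n,b_n)\in A_n$. By
\eqref{eqn:unif}, $x_n\to x$.
\end{proof}

\begin{Lemma}\label{lem:perturb}
For every $\epsilon>0$ there is $\eta>0$ such that
$d(\cP(y),\cP(z))<\epsilon$ whenever $y,z$ are ordered vectors of equal length
with $|y_j-z_j|\le\eta(1+z_j)$ for all $j$.
\end{Lemma}

\begin{proof}
If not, there are $y^n,z^n$ with $|y^n_j-z^n_j|\le(1+z^n_j)/n$ for all $j$ and
$d(\cP(y^n),\cP(z^n))\ge\epsilon$. By compactness we may assume
$\cP(z^n)\to A$. If one of $y^n_{j_n}$, $z^n_{j_n}$ is bounded along a
subsequence, then so is the other, and their difference tends to $0$. By (F1)
and (F2), $\cP(y^n)\to A$ as well, which is a contradiction.
\end{proof}

\subsection{Relative entropy and large deviations}
Random elements $V_n$ of a metric space obey the \emph{large deviation
principle} (LDP) with speed $k_n$ and rate function $I$ if
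$$
\limsup_n\frac1{k_n}\log P[V_n\in\cC]\le-\inf_{\cC}I,\qquad
\liminf_n\frac1{k_n}\log P[V_n\in\cU]\ge-\inf_{\cU}I
$$
for all closed $\cC$ and open $\cU$. If
$k_n^{-1}\log P[d(V_n,V_n')>\epsilon]\to-\infty$ for each $\epsilon>0$, and
$I$ has compact level sets, then $V_n'$ obeys the same LDP
\citep[Theorem 4.2.13]{DZ}.

For probability measures $\mu,\nu$ on $[0,\infty)$, let
$H(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$ if $\mu\ll\nu$, and $H(\mu|\nu)=\infty$
otherwise. The function $H(\cdot|\nu)$ is convex, vanishes only at $\nu$, and
has weakly compact level sets. Sanov's theorem states that the empirical
measure of $N$ iid variables with law $\nu$ obeys the LDP in the weak
topology, with speed $N$ and rate function $H(\cdot|\nu)$. See
\citet[Section 6.2]{DZ}.

\begin{Definition}
Let $\pi$ be the exponential law with mean $1/\alpha$. For $A\in\F$, put
$I(A):=H(\mu|\pi)$ if $A=\cQ(\mu,B)$ for an admissible pair $(\mu,B)$, and
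$I(A):=\infty$ if $A$ is not of this form.
\end{Definition}

\begin{Lemma}\label{lem:I}
\begin{enumerate}
\item[(a)] The sets $\{I\le c\}$, $c<\infty$, are compact, and
$\{I=0\}=\{\cT\}$.
\item[(b)] For $0<c<\infty$, the set $\{I\le c\}$ is the closure of $\{I<c\}$.
\item[(c)] If $y^n$ are ordered vectors with distinct coordinates and lengths
tending to infinity, and $\cP(y^n)\to A$, then $A$ is in the closure of
$\{I<\infty\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Given admissible pairs with $H(\mu_n|\pi)\le c$, pass to a subsequence
along which $B_n\to B$ and $\mu_n\Rightarrow\mu$ with $H(\mu|\pi)\le c$. Then
$\mu$ is atomless and Lemma \ref{lem:cont} applies. If $H(\mu|\pi)=0$, then
$\mu=\pi$, $B=[0,\infty)$ and $\cQ(\mu,B)=\cT$.

(b) Let $(\mu,B)$ be admissible with $H(\mu|\pi)=c$. For $0<\delta<1$, let
$B^\delta$ be the closed $\delta$-neighborhood of $B$ in $[0,\infty)$, and let
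$\pi^\delta=\pi(\cdot\,|B^\delta)$. We claim that
$H(\pi^\delta|\pi)=-\log\pi(B^\delta)<c$. This is clear if $B=[0,\infty)$.
Otherwise $B^\delta\setminus B$ contains an interval, so
$\pi(B^\delta)>\pi(B)$, while Jensen's inequality and $\mu(B)=1$ give
$-\log\pi(B)\le c$. By convexity, $\mu^\delta=(1-\delta)\mu+\delta\pi^\delta$
satisfies $H(\mu^\delta|\pi)<c$. Lemma \ref{lem:cont} gives
$\cQ(\mu^\delta,B^\delta)\to\cQ(\mu,B)$ as $\delta\downarrow0$.

(c) Let $k$ be the length of $y^n$, and choose $0<h<1/k$ smaller than all its
spacings. Let $\nu_n$ spread mass $1/k$ uniformly over each interval
$[y^n_j,y^n_j+h]$. Then $A_n=\cQ(\nu_n,\supp\nu_n)$ has $I(A_n)<\infty$. It
consists of $k$ increasing arcs. The $j$th starts at the $j$th point of
$\cP(y^n)$ and, for $j\ge2$, has diameter at most $h+1/(j-1)$. Only arcs with
$j\ge ke^{-M}$ meet $\{x\le M\}$. Hence $A_n\to A$ by (F1) and (F2).
\end{proof}

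\subsection{Intermediate sequences}
Discarding finitely many $n$, we assume $3\le k_n\le n$. We call
$\{n:2^r\le n<2^{r+1}\}$ \emph{block} $r$. The block minima $m_r$ of
\eqref{eqn:kappa} tend to infinity. For a positive function $v$ increasing to
infinity on $[3,\infty)$, define
$$
\kappa(v):=\inf\Bigl\{c>0:\sum_re^{-c\,v(m_r)}<\infty\Bigr\},
\qquad\inf\emptyset=\infty.
$$
We write $\kappa$, $\lambda$ and $\rho$ for the values obtained from $v(k)=k$,
$v(k)=k/\log k$ and $v(k)=\log k$, respectively. Each of these functions is
of smaller order than the one before, so
\begin{equation}\label{eqn:order}
\kappa>0\ \Longrightarrow\ \lambda=\infty,\qquad
\lambda>0\ \Longrightarrow\ \rho=\infty.
\end{equation}

If $(k_n)$ is nondecreasing, then $\kappa(v)=\limsup_r\log r/v(m_r)$. Indeed,
the series converges when $c$ exceeds this upper limit. If the series
converges, then $re^{-cv(m_r)}$ is bounded because the terms decrease. Now
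$\log\log n\sim\log r$ on block $r$, and the inverse of $k/\log k$ is
asymptotic to $u\log u$. So for nondecreasing $(k_n)$,
\begin{equation}\label{eqn:mono}
\begin{gathered}
\kappa=\limsup_n\frac{\log\log n}{k_n},\qquad
\rho=\limsup_n\frac{\log\log n}{\log k_n},\\
\lambda=\limsup_n\frac{\log\log n\,\log\log\log n}{k_n}.
\end{gathered}
\end{equation}

\begin{Remark}
These formulas fail without monotonicity. Let $k_n=i$ on block $2^{2^i}$,
$i\ge3$, and let $k_n=\lceil\sqrt n\,\rceil$ on all other blocks. Then
$\kappa=\lambda=0$ and $\rho=1$, although $\liminf k_n/\log\log n=0$.
\end{Remark}

\subsection{Regular variation}\label{subsec:rv}
We write $\bar F\in RV_{-\alpha}$ if $\bar F(tx)/\bar F(t)\to x^{-\alpha}$ as
$t\to\infty$, for all $x>0$. Throughout, $0<\alpha<\infty$. Replacing $X_i$ by
$X_i^\alpha$ multiplies all ordinates by $\alpha$, and relative entropy is
invariant under a common change of scale. \emph{We therefore take $\alpha=1$
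in the rest of this subsection and in all later proofs.}

Let $F^\leftarrow(p)=\inf\{x:F(x)\ge p\}$ and
$g(s):=\log F^\leftarrow(1-e^{-s})$ for $s>0$. The function $g$ is
nondecreasing and left continuous. By the inversion theorem for regularly
varying functions, $\bar F\in RV_{-1}$ if and only if
\begin{equation}\label{eqn:g}
g(s+x)-g(s)\to x\quad(s\to\infty)\qquad\text{for all }x>0.
\end{equation}
In that case Potter's bounds give, for each $\eta>0$, a number $s(\eta)$ with
\begin{equation}\label{eqn:potter}
|g(s+x)-g(s)-x|\le\eta(1+x),\qquad s\ge s(\eta),\ x\ge0.
\end{equation}
See \citet[Theorems 1.5.12 and 1.5.6]{BGT}.

Our statements depend only on the law of the sequence $(X_i)$. So we may
assume $\log X_i=g(E_i)$, where $E_1,E_2,\dots$ are iid standard exponential.
Let $E_{1,n}>\dots>E_{n,n}$ be the order statistics of $E_1,\dots,E_n$, and
define ordered vectors $Y^{n,k}$ and $Z^{n,k}$ by
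$$
Y^{n,k}_j:=g(E_{j,n})-g(E_{k,n}),\qquad Z_j^{n,k}:=E_{j,n}-E_{k,n},
\qquad1\le j\le k.
$$
Then $\cS_n=\cP(Y^{n,k_n})$. If $\bar F\in RV_{-1}$, then by
\eqref{eqn:potter},
\begin{equation}\label{eqn:YZ}
|Y_j^{n,k}-Z_j^{n,k}|\le\eta(1+Z^{n,k}_j),\quad1\le j\le k,
\qquad\text{on }[E_{k,n}\ge s(\eta)].
\end{equation}
We shall use Chernoff's bound: a binomial variable with mean $b$ is at most
$b/2$ with probability at most $e^{-b/8}$. For fixed $s>0$ and large $n$ it
gives
\begin{equation}\label{eqn:threshold}
P[E_{k_n,n}<s]\le\exp(-ne^{-s}/8).
\end{equation}
In particular $E_{k_n,n}\to\infty$ almost surely.

\section{QQ plots from a Pareto distribution}\label{sec:pareto}

We begin with the case $\bar F(x)=1/x$, $x\ge1$, where $Y^{n,k}=Z^{n,k}$ and
$\alpha=1$. By the representation of \citet{Renyi}, for fixed $n$ the
variables $\xi_i=i(E_{i,n}-E_{i+1,n})$, $1\le i\le n$, with $E_{n+1,n}=0$, are
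iid standard exponential, and
\begin{equation}\label{eqn:renyi}
Z_j^{n,k}=\sum_{i=j}^{k-1}\xi_i/i.
\end{equation}
Moreover, the order statistics are independent of the ranks of
$E_1,\dots,E_n$. This has two consequences.
\begin{itemize}
\item[(R1)] The law of $Z^{n,k}$ does not depend on $n\ge k$. It is the law of
the vector $Z^k$ obtained by ordering $k-1$ iid standard exponential variables
and appending a zero.
\item[(R2)] $Z^{n,k}$ is independent of the $\sigma$-field $\cG_{n,k}$
generated by the ranks of $E_1,\dots,E_n$ together with
$E_{k,n},\dots,E_{n,n}$.
\end{itemize}

\subsection{Large deviations of the plot}
A few points can change the Fell limit of a plot without changing the limit of
its empirical measure. So the next result is not a direct contraction of
Sanov's theorem, and we must follow the set of ordinates too.

\begin{Proposition}\label{prop:ldp}
As $k\to\infty$, the sets $\cP(Z^k)$ obey the LDP in $\F$ with speed $k$ and
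rate function $I$.
\end{Proposition}

\begin{proof}
We measure distances between probability measures in the Prokhorov metric.

Let $\cC\subset\F$ be closed and $0\le c<\inf_\cC I$. We claim there is
$\delta>0$ such that, for every sufficiently long ordered vector $y$ with
$\cP(y)\in\cC$, the measure $\mu_y$ is at distance at least $\delta$ from the
compact set $\Gamma=\{\mu:H(\mu|\pi)\le c\}$. Otherwise we could find $y^n$,
with lengths tending to infinity, such that $\cP(y^n)\in\cC$,
$\mu_{y^n}\Rightarrow\mu\in\Gamma$ and $B_{y^n}\to B$. Lemma \ref{lem:cont}
would give $\cQ(\mu,B)\in\cC$, contradicting the choice of $c$. The measures
at distance at least $\delta$ from $\Gamma$ form a closed set on which
$H(\cdot|\pi)>c$. So Sanov's theorem gives
$\limsup k^{-1}\log P[\cP(Z^k)\in\cC]\le-c$. This proves the upper bound.

Now let $\cU$ be open and let $\cQ(\mu,B)\in\cU$ with $H(\mu|\pi)<\infty$. By
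Lemma \ref{lem:cont}, there are $\delta>0$, a compact set $K$ missing $B$, and
open sets $G_1,\dots,G_p$ hitting $B$, with the following property: if $y$ is
long enough, $\mu_y$ is within $2\delta$ of $\mu$, and $B_y$ misses $K$ and
hits every $G_i$, then $\cP(y)\in\cU$. Note that $0\notin K$. Also
$\pi(G_i\setminus K)>0$, since $G_i\setminus K$ is open and meets
$[0,\infty)$.

Of the $k-1$ exponential variables in (R1), require the $i$th to fall in
$G_i\setminus K$ for $i\le p$. Require the other $N=k-1-p$ to avoid $K$ and to
have empirical measure at distance less than $\delta$ from $\mu$. For large
$k$ these independent requirements imply $\cP(Z^k)\in\cU$. The first has a
fixed positive probability. Conditionally on avoiding $K$, the $N$ variables
are iid with law $\pi'=\pi(\cdot\,|K^c)$. So by Sanov's theorem the second has
probability at least
$$
\pi(K^c)^N\exp\{-N(H(\mu|\pi')+o(1))\}=\exp\{-N(H(\mu|\pi)+o(1))\}.
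$$
The equality holds because $\mu(K)=0$. This proves the lower bound.
\end{proof}

\subsection{From probabilities to sample paths}
We need a form of the second Borel--Cantelli lemma. The argument is a standard
one; compare \citet{BKS}.

\begin{Lemma}\label{lem:BC}
Let $A_i,D_i$ be events with $\sum P(A_i)=\infty$ and $P(D_i)\to1$. Suppose
$A_i$ is independent of $M\cap D_i$ for every $M\in\sigma(A_h\cap D_h:h<i)$.
Then almost surely $A_i\cap D_i$ occurs infinitely often.
\end{Lemma}

\begin{proof}
Fix $i_0$ and let $M_i=\bigcap_{i_0\le h<i}(A_h\cap D_h)^c$. The events
$M_i\cap D_i\cap A_i$, $i\ge i_0$, are disjoint, so
$$
1\ge\sum_{i\ge i_0}P(A_i)P(M_i\cap D_i).
$$
Since $P(M_i\cap D_i)\to P(\bigcap_iM_i)$, this forces $P(\bigcap_iM_i)=0$.
\end{proof}

\begin{Proposition}\label{prop:transfer}
Let $(k_n)$ be any intermediate sequence, and let $v(k)=k$ or $v(k)=k/\log k$.
Let $C_k\subset\R^k$ be Borel sets and put $p_k=P[Z^k\in C_k]$.
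\begin{enumerate}
\item[(a)] If $\limsup_k v(k)^{-1}\log p_k<-\kappa(v)$, then almost surely,
for all large $n$, we have $Z^{n,k}\notin C_k$ for every $k$ with
$k_n\le k\le n$.
\item[(b)] If $\liminf_k v(k)^{-1}\log p_k>-\kappa(v)$, then almost surely
$Z^{n,k_n}\in C_{k_n}$ for infinitely many $n$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(a) For $n>k$ we have $Z^{n,k}=Z^{n-1,k}$ unless $E_n$ is among the $k$
largest of $E_1,\dots,E_n$. That event has probability $k/n$ and is
independent of $Z^{n,k}$ by (R2). Considering the first $n\ge k$ in block $r$
for which $Z^{n,k}\in C_k$, we get
$$
P[Z^{n,k}\in C_k\text{ for some $n\ge k$ in block }r]
\le p_k+\sum_{n=2^r}^{2^{r+1}-1}\frac kn\,p_k\le(1+k)p_k.
$$
Since $v(k)/\log k\to\infty$, there is $c>\kappa(v)$ with
$(1+k)p_k\le k^{-2}e^{-cv(k)}$ for large $k$. Hence
$\sum_{k\ge m_r}(1+k)p_k\le e^{-cv(m_r)}$ for large $r$. This is summable in
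$r$, and the Borel--Cantelli lemma gives (a).

(b) Choose $0<c'<c<\kappa(v)$ with $p_k\ge e^{-c'v(k)}$ for large $k$. We
first select widely separated blocks, by a greedy argument of Vitali type. As
$m_r\to\infty$, we can list the indices $r$ in order of nondecreasing $m_r$.
Going through the list, keep $r$ unless an index $s$ already kept satisfies
$|r-s|<m_r$. The set $R$ of kept indices has two properties:
\begin{itemize}
\item[(i)] $|r-s|\ge\max(m_r,m_s)$ for distinct $r,s\in R$;
\item[(ii)] for every $r$ there is $s\in R$ with $m_r\ge\max(m_s,|r-s|)$.
\end{itemize}
By (ii),
$$
\infty=\sum_re^{-cv(m_r)}
\le\sum_{s\in R}e^{-c'v(m_s)}\sum_{q\in\mathbb Z}e^{-(c-c')v(\max(3,|q|))}.
$$
The sum over $q$ is finite. Therefore $\sum_{s\in R}p_{m_s}=\infty$.

Write $R=\{r_0<r_1<\cdots\}$ and $l_i=m_{r_i}$, and choose $n_i$ in block
$r_i$ with $k_{n_i}=l_i$. For $i\ge1$ let $A_i=[Z^{n_i,l_i}\in C_{l_i}]$. Let
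$D_i$ be the event that none of $E_1,\dots,E_{n_{i-1}}$ is among the $l_i-1$
largest of $E_1,\dots,E_{n_i}$. Then $\sum P(A_i)=\infty$, and by (i),
$$
P(D_i^c)\le l_i\,n_{i-1}/n_i\le l_i2^{1-l_i}\to0.
$$
An event $M\in\sigma(A_h\cap D_h:h<i)$ is determined by
$E_1,\dots,E_{n_{i-1}}$. On $D_i$, these variables can be read off from the
ranks of $E_1,\dots,E_{n_i}$ and from $E_{l_i,n_i},\dots,E_{n_i,n_i}$. So
$M\cap D_i\in\cG_{n_i,l_i}$, and this event is independent of $A_i$ by (R2).
Lemma \ref{lem:BC} completes the proof.
\end{proof}

\section{QQ plots: Limit sets in the regularly varying case}\label{sec:rv}

\subsection{The Fell topology}
We can now prove the main result.

\begin{Proposition}\label{prop:main}
Suppose $\bar F\in RV_{-\alpha}$, and let $(k_n)$ be any intermediate
sequence.
\begin{enumerate}
\item[(a)] The plots $\cS_n$ obey the LDP in $\F$ with speed $k_n$ and rate
function $I$.
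\item[(b)] With probability one, the set of limit points of $(\cS_n)$ in $\F$
is
$$
\{\cQ(\mu,B):\ (\mu,B)\text{ admissible},\ H(\mu|\pi)\le\kappa\}
$$
if $\kappa<\infty$, and is the closure of $\{I<\infty\}$ if $\kappa=\infty$.
\item[(c)] If $\sum_re^{-cm_r}<\infty$ for every $c>0$, then $\cS_n\to\cT$
almost surely. Otherwise $(\cS_n)$ almost surely does not converge.
\end{enumerate}
\end{Proposition}

By (a) and Lemma \ref{lem:I}(a), $P[d(\cS_n,\cT)\ge\epsilon]$ is exponentially
small in $k_n$, which strengthens \eqref{eqn:DR}. Neither the rate function
nor the limit set depends on the slowly varying part of $\bar F$.

\begin{Example}\label{eg:limits}
Let $k_n=\lceil c\log\log n\rceil$, so that $\kappa=1/c$. The following sets
are almost surely limit points of the plot.
\begin{enumerate}
\item Every ray from the origin with slope $s/\alpha$, where
$s-1-\log s\le1/c$. Here $\mu$ is exponential with mean $s/\alpha$. So the
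plot repeatedly looks straight with the wrong slope.
\item The set obtained by cutting $\cT$ at abscissa $x_0>0$ and lifting the
right part by $h>0$, where $\alpha he^{-x_0}\le1/c$. Here $\mu$ comes from
$\pi$ by shifting the mass on $(x_0/\alpha,\infty)$ to the right by $h$, and
$H(\mu|\pi)=\alpha he^{-x_0}$.
\item The set in (2) together with any closed subset of the vertical segment
spanning the cut. This changes $B$ but not $\mu$.
\end{enumerate}
\end{Example}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Put $\cP_n=\cP(Z^{n,k_n})$. By Lemma \ref{lem:perturb}, \eqref{eqn:YZ} and
\eqref{eqn:threshold}, for each $\epsilon>0$ there is $b>0$ with
\begin{equation}\label{eqn:equiv}
P[d(\cS_n,\cP_n)\ge\epsilon]\le e^{-bn}\qquad\text{for large }n.
\end{equation}
Since $n/k_n\to\infty$, part (a) follows from (R1) and Proposition
\ref{prop:ldp}. Also, \eqref{eqn:equiv} gives $d(\cS_n,\cP_n)\to0$ almost
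surely. So it suffices to prove (b) for $(\cP_n)$. The set $\Lambda$ of its
limit points is closed, and it is nonempty because $\F$ is compact.

Let $\cU$ belong to a countable base of $\F$ and meet $\{I<\kappa\}$. By
Proposition \ref{prop:ldp}, we may apply Proposition \ref{prop:transfer}(b)
with $v(k)=k$ and $C_k=\{y:\cP(y)\in\cU\}$. So almost surely $(\cP_n)$ visits
every such $\cU$ infinitely often, and
\begin{equation}\label{eqn:inner}
\Lambda\supset\overline{\{I<\kappa\}}\qquad\text{almost surely.}
\end{equation}

\subsubsection*{Case 1: $\kappa<\infty$}
Let $\cC_\epsilon$ be the compact set of all $A\in\F$ at distance at least
$\epsilon$ from $\{I\le\kappa\}$. Since $I$ is lower semicontinuous,
$\inf_{\cC_\epsilon}I>\kappa$. By Propositions \ref{prop:ldp} and
\ref{prop:transfer}(a), almost surely $\cP_n\notin\cC_\epsilon$ for large $n$.
Letting $\epsilon\downarrow0$ along a sequence gives
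$\Lambda\subset\{I\le\kappa\}$. If $\kappa>0$, equality follows from
\eqref{eqn:inner} and Lemma \ref{lem:I}(b). If $\kappa=0$, it follows because
$\{I=0\}$ has just one element.

\subsubsection*{Case 2: $\kappa=\infty$}
The coordinates of $Z^{n,k_n}$ are almost surely distinct, so Lemma
\ref{lem:I}(c) gives equality in \eqref{eqn:inner}.

\smallskip
This proves (b). The set $\Lambda$ equals $\{\cT\}$ when $\kappa=0$, and it
contains rays of different slopes when $\kappa>0$. This proves (c).
\end{proof}

\begin{Remark}
The number of order statistics may be chosen from the data. Suppose
$\kappa=0$, and let $\hat k_n$ be any random integers with
$k_n\le\hat k_n\le n$ and $\hat k_n/n\to0$ almost surely. Then the plot of the
$\hat k_n$ largest observations converges to $\cT$ almost surely. Indeed,
Proposition \ref{prop:transfer}(a) is uniform in $k\ge k_n$, so
$\cP(Z^{n,\hat k_n})\to\cT$. The strong law of large numbers gives
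$E_{\hat k_n,n}\to\infty$, so \eqref{eqn:YZ} and Lemma \ref{lem:perturb}
apply.
\end{Remark}

\subsection{The whole plot}
To see all $k_n$ points in one frame, divide both coordinates by $\log k_n$
and use the Hausdorff metric on compact sets. For a summable sequence
$\bu=(u_1\ge u_2\ge\dots\ge0)$, let
$$
\cR(\bu):=\{(x,x/\alpha):0\le x\le1\}\cup\{(1,(1+u_j)/\alpha):j\ge1\}.
$$
This is a segment with outliers stacked above its right end. The next result
is akin to the functional law for partial maxima of \citet{Wichura}.

\begin{Proposition}\label{prop:whole}
Suppose $\bar F\in RV_{-\alpha}$, and let $(k_n)$ be any intermediate
sequence. Then $\cS_n/\log k_n\cinP\cR(\bzero)$ in the Hausdorff metric.
If $\rho<\infty$, then with probability one the sequence $(\cS_n/\log k_n)$ is
relatively compact, and its set of limit points is
$$
\Bigl\{\cR(\bu):\ \sum_ju_j\le\rho\Bigr\}.
$$
If $\rho=\infty$, the sequence is almost surely unbounded. In particular, it
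converges almost surely if and only if $\rho=0$.
\end{Proposition}

\begin{proof}
On the event in \eqref{eqn:YZ}, the Hausdorff distance between $\cS_n$ and
$\cP_n=\cP(Z^{n,k_n})$ is at most $\eta(1+Z_1^{n,k_n})$, and
$Y_1^{n,k_n}\ge(1-\eta)Z_1^{n,k_n}-\eta$. As $\eta$ is arbitrary and
$E_{k_n,n}\to\infty$ almost surely, it suffices to treat $\cP_n/\log k_n$. Put
$e_{j,n}=E_{j,n}-\log(n/j)$, so that
\begin{equation}\label{eqn:resid}
Z^{n,k}_j-\log(k/j)=e_{j,n}-e_{k,n}.
\end{equation}

\subsubsection*{Step 1: Estimates on a block}
Let $t\ge2$. A union bound over sets of $j$ observations, and Chernoff's
bound, give respectively
$$
P[e_{j,n}>t]\le\binom nj\Bigl(\frac{je^{-t}}n\Bigr)^j\le e^{-j(t-1)},\qquad
P[e_{j,n}<-t]\le\exp(-je^t/8).
$$
For $n$ in block $r$ and $j\le2^r$, the monotonicity of $E_{j,n}$ in $n$ gives
$e_{j,2^r}-1\le e_{j,n}\le e_{j,2^{r+1}}+1$. Summing over $j$ we obtain, with
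$n$ ranging over block $r$,
\begin{align}
P\bigl[\max_n\max_{q\le j\le2^r}e_{j,n}>t+1\bigr]
&\le2e^{-q(t-1)},\qquad q\ge1,\label{eqn:up}\\
P\bigl[\min_n\min_{j\le2^r}e_{j,n}<-t-1\bigr]
&\le2\exp(-e^t/8).\label{eqn:down}
\end{align}
For large $r$ we have $k_n\le2^r$ throughout block $r$. Hence
$\max_{j\le k_n}|e_{j,n}|$ is bounded in probability. The abscissas of
$\cP_n/\log k_n$ divide $[0,1]$ into intervals of length at most
$\log2/\log k_n$. So \eqref{eqn:resid} gives the convergence in probability.

\subsubsection*{Step 2: Every limit has the stated form}
Assume $\rho<\infty$. Given $\epsilon>0$, fix an integer $q>\rho/\epsilon$ and
take $t=\epsilon\log m_r$. Then the bounds \eqref{eqn:up} and \eqref{eqn:down}
are summable in $r$. So almost surely, for large $n$,
\begin{equation}\label{eqn:bulk}
\min_{j\le k_n}e_{j,n}\ge-\epsilon\log k_n-1,\qquad
\max_{q\le j\le k_n}e_{j,n}\le\epsilon\log k_n+1.
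\end{equation}
We use this for all rational $\epsilon$. In particular
$e_{k_n,n}=o(\log k_n)$.

Next let $T_r=\sum_{i\le2^{r+1}}(E_i-r\log2)^+$. For $0<\theta<1$,
$$
\E e^{\theta T_r}=\Bigl(1+\frac{2^{-r}\theta}{1-\theta}\Bigr)^{2^{r+1}}
\le e^{2\theta/(1-\theta)}.
$$
Thus $P[T_r>c\log m_r]=O(m_r^{-\theta c})$, which is summable if
$\theta c>\rho$. So $\limsup T_r/\log m_r\le\rho$ almost surely. For $n$ in
block $r$ and fixed $p$ we have $\sum_{j\le p}e_{j,n}^+\le T_r+\log p!$.

Consequently, every subsequence has a further subsequence along which
$e_{j,n}/\log k_n$ converges to some $u_j$ for each $j$. These limits are
nonnegative by \eqref{eqn:bulk}, nonincreasing because
$e_{j+1,n}\le e_{j,n}+\log2$, and satisfy $\sum u_j\le\rho$. Along this
subsequence, the $j$th point of $\cP_n/\log k_n$ tends to $(1,1+u_j)$. By
\eqref{eqn:bulk}, the points with $j\ge q$ form a set within Hausdorff
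distance $\epsilon+o(1)$ of $\cR(\bzero)$, and $u_j\le\epsilon$ for $j\ge q$.
Therefore $\cP_n/\log k_n\to\cR(\bu)$ along the subsequence. This also settles
the case $\rho=0$.

\subsubsection*{Step 3: Every such set is a limit}
Let $0<\rho\le\infty$, and fix $u_1>\dots>u_p>0$ with $c:=\sum u_j<\rho$. Let
$A_r$ be the following event. Exactly $p$ of the variables $E_i$,
$2^{r-1}<i\le2^{r+1}$, exceed $r\log2$; they all have $i\le2^r$; and one of
them lies in each of the intervals $r\log2+u_j\log m_r+[0,1]$, $j\le p$. For
large $r$ the intervals are disjoint, and
$$
P(A_r)=p!\binom{2^{r-1}}p\bigl(2^{-r}(1-e^{-1})\bigr)^p\,m_r^{-c}\,
(1-2^{-r})^{3\cdot2^{r-1}-p}.
$$
This is asymptotic to a positive multiple of $m_r^{-c}$. So $\sum P(A_r)$
diverges along the even or along the odd integers. Let
$$
D_r=\Bigl[\max_{i\le2^{r-1}}E_i\le r\log2+\sqrt{\log m_r}\Bigr].
$$
Then $P(D_r)\to1$. The events $D_r$ and $A_s\cap D_s$, $s\le r-2$, depend only
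on $E_1,\dots,E_{2^{r-1}}$, and $A_r$ is independent of these variables. By
Lemma \ref{lem:BC}, almost surely $A_r\cap D_r$ occurs for infinitely many
$r$. For each such $r$ take $n$ in block $r$ with $k_n=m_r$. Along these $n$,
\begin{equation}\label{eqn:spikes}
e_{j,n}/\log k_n\to u_j\quad(j\le p),\qquad
\limsup e_{p+1,n}/\log k_n\le0.
\end{equation}
If $\rho<\infty$, Step 2 now shows that $\cR(u_1,\dots,u_p,0,\dots)$ is a
limit point. The sets of this kind with rational $u_j$ are dense in
$\{\cR(\bu):\sum u_j\le\rho\}$, which finishes this case.

\subsubsection*{Step 4: The case $\rho=\infty$}
If $\kappa=0$, then \eqref{eqn:up} with $q=m_r$ and $t=2$ shows that almost
surely $e_{k_n,n}\le3$ for large $n$. Applying \eqref{eqn:spikes} with $p=1$
and $u_1$ arbitrarily large gives $\limsup Z_1^{n,k_n}/\log k_n=\infty$. If
$\kappa>0$, the same conclusion follows from Proposition
\ref{prop:transfer}(b) with $v(k)=k$, because \eqref{eqn:renyi} gives
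$P[Z_1^k>c\log k]\ge k^{-c}$ for every $c>0$.
\end{proof}

\section{The least squares line through the QQ plot}\label{sec:ls}

\citet[Example 5.1]{DR} showed by a deterministic construction that
convergence of finite sets to a line need not carry over to their least
squares slopes. We now show that this happens for the QQ plot itself, and we
determine exactly when. Define
$$
\psi(\theta):=\int_0^\infty\log(1+\theta x)e^{-x}dx,\qquad
J(t):=\sup_{\theta\ge0}\{\psi(\theta)-\theta t\},\quad t>0.
$$
The derivative $\psi'$ decreases continuously and strictly from $1$ to $0$ on
$[0,\infty)$, and $\psi$ is unbounded. Hence $J$ is finite and convex, and on
$(0,1]$ it decreases continuously and strictly from $\infty$ to $0$. For
$0\le\kappa<\infty$, let $\ell(\kappa)\in(0,1]$ be the solution of
$J(\ell)=\kappa$, and put $\ell(\infty)=0$.

\begin{Proposition}\label{prop:slope}
Suppose $\bar F\in RV_{-\alpha}$, and let $(k_n)$ be any intermediate
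sequence.
\begin{enumerate}
\item[(a)] As $n\to\infty$,
\begin{align*}
\frac{\log k_n}{k_n}\log P[\alpha LS(\cS_n)>t]&\to-(t-1),&&t>1,\\
\frac1{k_n}\log P[\alpha LS(\cS_n)<t]&\to-J(t),&&0<t<1.
\end{align*}
\item[(b)] With probability one, the set of limit points of
$\alpha LS(\cS_n)$ in $[0,\infty]$ is the interval
$[\ell(\kappa),1+\lambda]$. In particular, $LS(\cS_n)\to1/\alpha$ almost
surely if and only if $\lambda=0$.
\end{enumerate}
\end{Proposition}

\begin{Remark}
Take $k_n=\lceil c\log\log n\,\log\log\log n\rceil$. By \eqref{eqn:mono},
$\cS_n\to\cT$ almost surely, and yet $\limsup LS(\cS_n)=(1+1/c)/\alpha$. The
cause is the largest observation, whose weight in the slope is about
$(\log k)/k$. Part (a) is a Chernoff type calculation, of the kind made for
tail index estimators by \citet{Cheng} and \citet{Viharos}. We prove it in
full because (b) depends on both speeds.
\end{Remark}

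\begin{proof}
The proof has four steps.

\subsubsection*{Step 1: The weights}
Let $b_i=i^{-1}\sum_{j\le i}\log(i/j)$, so that $0\le b_i\le1$ and $b_i\to1$.
The abscissas $\log(k/j)$, $j\le k$, have mean $b_k$, and their variance
$\sigma_k^2$ tends to $1$. For an ordered vector $y$ of length $k$,
\begin{equation}\label{eqn:LS}
LS(\cP(y))=\sum_{j=1}^kw_jy_j=\sum_{i=1}^{k-1}W_i(y_i-y_{i+1}),
\end{equation}
where
\begin{equation}\label{eqn:W}
w_j=\frac{\log(k/j)-b_k}{k\sigma_k^2},\qquad
W_i=\sum_{j\le i}w_j=\frac i{k\sigma_k^2}\Bigl(\log\frac ki+b_i-b_k\Bigr).
\end{equation}
The $w_j$ decrease and sum to $0$. So the averages $a_i=W_i/i$ decrease to
$a_k=0$. By \eqref{eqn:W}, the step functions $f_k(z)=ka_{\lceil kz\rceil}$ on
$(0,1]$ converge pointwise to $-\log z$ and satisfy
$0\le f_k(z)\le\sigma_k^{-2}(1-\log z)$. By \eqref{eqn:W} and dominated
convergence,
\begin{equation}\label{eqn:a}
a_1\sim\frac{\log k}k,\qquad\sum_ia_i\to1,\qquad k\sum_ia_i^2\to2.
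\end{equation}
By \eqref{eqn:renyi}, $LS(\cP(Z^k))$ has the law of
$L_k:=\sum_{i<k}a_i\xi_i$. By \eqref{eqn:a}, $L_k\cinP1$.

\subsubsection*{Step 2: Deviations above $1$}
Let $t>1$ and $\epsilon>0$. We claim that
\begin{equation}\label{eqn:above}
\limsup_k\frac{\log k}k\log P[L_k\ge t]\le-(t-1)
\le\liminf_k\frac{\log k}k\log P[|L_k-t|<\epsilon].
\end{equation}
For $0<\delta<1$ and $0\le z\le1-\delta$ we have
$-\log(1-z)\le z+z^2/\delta$. Markov's inequality for $e^{\theta L_k}$, with
$\theta=(1-\delta)/a_1$, therefore gives
$$
\log P[L_k\ge t]\le-\theta\Bigl(t-\sum_ia_i\Bigr)
+\frac{\theta^2}\delta\sum_ia_i^2
=-\bigl((1-\delta)(t-1)+o(1)\bigr)\frac k{\log k}.
$$
Letting $\delta\downarrow0$ proves the first inequality. For the second, the
event $[t-1<a_1\xi_1<t-1+\epsilon/2]$ has probability
$(1-o(1))e^{-(t-1)/a_1}$. It is independent of $L_k-a_1\xi_1$, which tends to
$1$ in probability.

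\subsubsection*{Step 3: Deviations below $1$}
Let $0<t<1$ and $\epsilon>0$. We claim that
\begin{equation}\label{eqn:below}
\limsup_k\frac1k\log P[L_k\le t]\le-J(t)
\le\liminf_k\frac1k\log P[|L_k-t|<\epsilon].
\end{equation}
Choose $\theta>0$ with $\psi'(\theta)=t$, so that
$J(t)=\psi(\theta)-\theta t$. By dominated convergence,
$$
\frac1k\log\E e^{-\theta kL_k}=-\int_0^1\log(1+\theta f_k(z))\,dz
\to-\psi(\theta).
$$
Markov's inequality gives the first bound. For the second, let $\tilde P$ have
density $e^{-\theta kL_k}/\E e^{-\theta kL_k}$ with respect to $P$. Under
$\tilde P$ the $\xi_i$ are independent exponential variables with means
$1/(1+\theta ka_i)$. So $L_k$ has mean
$\int_0^1f_k/(1+\theta f_k)\,dz\to\psi'(\theta)=t$ and variance at most
$\sum a_i^2\to0$. For $0<\delta<\epsilon$,
$$
P[|L_k-t|<\epsilon]\ge e^{\theta k(t-\delta)}\,\E e^{-\theta kL_k}\,
\tilde P[|L_k-t|<\delta]=e^{-k(J(t)+\theta\delta+o(1))}.
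$$
Now let $\delta\downarrow0$.

\subsubsection*{Step 4: Conclusion}
Let $j^*$ be the last index with $w_j\ge0$. Since $\sum w_j=0$, every ordered
vector satisfies
$$
LS(\cP(y))=\sum_jw_j(y_j-y_{j^*})=\sum_j|w_j|\,|y_j-y_{j^*}|.
$$
Also $\sum|w_j|\le1/\sigma_k$ by the Cauchy--Schwarz inequality. Write
$L_n^*=LS(\cP(Z^{n,k_n}))$, and apply \eqref{eqn:potter} to each pair
$E_{j,n}$, $E_{j^*,n}$. For large $n$ we get
\begin{equation}\label{eqn:LScompare}
|LS(\cS_n)-L_n^*|\le\eta(2+L_n^*)\qquad\text{on }[E_{k_n,n}\ge s(\eta)].
\end{equation}
By \eqref{eqn:above}, \eqref{eqn:below} and the continuity of the rates in
$t$, part (a) holds for $L_n^*$. It then holds for $LS(\cS_n)$ by
\eqref{eqn:LScompare} and \eqref{eqn:threshold}, on letting $\eta\downarrow0$.

By \eqref{eqn:LScompare}, $LS(\cS_n)$ and $L_n^*$ almost surely have the same
limit points in $[0,\infty]$. Apply Proposition \ref{prop:transfer} with
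$v(k)=k/\log k$ to the events in \eqref{eqn:above}, for rational $t$ and
$\epsilon$. Almost surely, $\limsup L_n^*\le1+\lambda$, and every rational
$t\in(1,1+\lambda)$ is a limit point. Apply it next with $v(k)=k$ to the
events in \eqref{eqn:below}. Almost surely, $\liminf L^*_n\ge\ell(\kappa)$,
and every rational $t\in(\ell(\kappa),1)$ is a limit point. The value $1$ is
almost surely a limit point because $L_n^*\cinP1$. The set of limit points is
closed, so it equals $[\ell(\kappa),1+\lambda]$. Finally, $\lambda=0$ implies
$\kappa=0$ by \eqref{eqn:order}, and then $\ell(\kappa)=1$.
\end{proof}

\section{Regular variation from the plot or from its slope}
\label{sec:converse}

It remains to show that the hypothesis on $F$ cannot be weakened. The next
result is the analogue for the QQ plot of the converses of \citet{Mason} and
\citet{GR}. It uses only one sequence $(k_n)$, and it makes no continuity or
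moment assumption.

\begin{Proposition}\label{prop:converse}
Let $F$ be any distribution on $(0,\infty)$, and let $(k_n)$ be a
nondecreasing intermediate sequence. If $\cS_n\cinP\cT$, or if
$LS(\cS_n)\cinP1/\alpha$, then $\bar F\in RV_{-\alpha}$.
\end{Proposition}

\begin{proof}
We verify \eqref{eqn:g}. Put $s_n=\log(n/k_n)$. Then $s_n\to\infty$ and
$s_{n+1}-s_n\le1/n$. So if $n(s)$ is the first $n$ with $s_n\ge s$, we have
\begin{equation}\label{eqn:dense}
n(s)\to\infty\quad\text{and}\quad s_{n(s)}-s\to0\qquad(s\to\infty).
\end{equation}
Let $N_n(x)=\#\{i\le n:E_i>s_n+x\}$. For $x\ge-s_n$ this is binomial with mean
$k_ne^{-x}$. By Chebyshev's inequality and monotonicity in $x$,
\begin{equation}\label{eqn:N}
\sup_{|x|\le M}|N_n(x)/k_n-e^{-x}|\cinP0\qquad\text{for every }M.
\end{equation}

\subsubsection*{Case 1: The plot converges}
Fix $x>0$ and let $j_n=\lceil k_ne^{-x}\rceil$. With probability tending to
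one, $\cS_n$ hits any given neighborhoods of $(x-\epsilon,x-\epsilon)$ and
$(x+\epsilon,x+\epsilon)$, where $0<\epsilon<x$. The plot is monotone, so
$g(E_{j_n,n})-g(E_{k_n,n})\cinP x$. By \eqref{eqn:N}, $E_{k_n,n}-s_n\cinP0$
and $E_{j_n,n}-s_n\cinP x$. As $g$ is nondecreasing, for each $\delta>0$,
\begin{align*}
\limsup_n\,\{g(s_n+x-\delta)-g(s_n+\delta)\}&\le x,\\
\liminf_n\,\{g(s_n+x+\delta)-g(s_n-\delta)\}&\ge x.
\end{align*}
Let $h>4\delta$. Use the first bound with $x=h+4\delta$ and $n=n(s-2\delta)$,
and the second with $x=h-4\delta$ and $n=n(s+2\delta)$. By \eqref{eqn:dense},
all limit points of $g(s+h)-g(s)$ as $s\to\infty$ lie in
$[h-4\delta,h+4\delta]$. Letting $\delta\downarrow0$ gives \eqref{eqn:g}.

\subsubsection*{Case 2: The slope converges}
Let $\nu$ be the measure on $(0,\infty)$ with $\nu[a,b)=g(b)-g(a)$, and let
$\nu_s=\nu(s+\cdot)$. Set $W_0=0$ and $W_i=0$ for $i\ge k$. Then
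\eqref{eqn:LS} reads
\begin{equation}\label{eqn:integral}
LS(\cS_n)=\int W_{N_n(x)}\,\nu_{s_n}(dx).
\end{equation}
By \eqref{eqn:W}, we have $0\le W_i\le C\sqrt{i/k}$ for a constant $C$, and
$W_i-(i/k)\log^+(k/i)\to0$ uniformly in $i\ge1$ as $k\to\infty$. Put
$\phi(x)=x^+e^{-x}$. By \eqref{eqn:N}, $W_{N_n(x)}\to\phi(x)$ in probability,
uniformly on compact intervals. Moreover, with probability tending to one,
$W_{N_n(x)}=0$ for all $x\le-1$.

Since $\phi>1/4$ on $[1,2]$ and $LS(\cS_n)\cinP1$, formula
\eqref{eqn:integral} shows that $\nu_{s_n}[1,2]$ is bounded in $n$. With
\eqref{eqn:dense}, this gives
\begin{equation}\label{eqn:bounded}
\sup_{s\ge1}\nu[s,s+1]<\infty.
\end{equation}
Jensen's inequality gives $\E W_{N_n(x)}\le Ce^{-x/2}$ for $x\ge0$. So by
\eqref{eqn:bounded}, the part of the integral \eqref{eqn:integral} over $x>M$
has expectation $O(e^{-M/2})$, uniformly in $n$. It follows that
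$LS(\cS_n)-\int\phi\,d\nu_{s_n}\cinP0$, and therefore
$\int\phi\,d\nu_{s_n}\to1$. For $|h|\le1$, the difference
$\phi(x+h)-\phi(x)$ vanishes for $x<-1$ and is $O(|h|e^{-x/2})$ elsewhere. So
\eqref{eqn:dense} and \eqref{eqn:bounded} yield
$$
\int\phi\,d\nu_s\to1\qquad(s\to\infty).
$$

By \eqref{eqn:bounded}, every sequence $s\to\infty$ has a subsequence along
which $\nu_s$ converges vaguely on $\R$, say to $\nu_\infty$. The same bound
lets us pass to the limit in $\int\phi(x-u)\,\nu_s(dx)=\int\phi\,d\nu_{s+u}$.
We obtain
$$
\int(x-u)^+e^{-x}\,\nu_\infty(dx)=e^{-u},\qquad u\in\R.
$$
Differentiating twice in the sense of distributions gives
$e^{-u}\nu_\infty(du)=e^{-u}du$. Hence $\nu_s$ converges vaguely to Lebesgue
measure as $s\to\infty$, and $g(s+x)-g(s)=\nu_s[0,x)\to x$.
\end{proof}

Combining Propositions \ref{prop:main}, \ref{prop:slope} and
\ref{prop:converse} with \eqref{eqn:mono}, we get conditions on $F$ and
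$(k_n)$ which are jointly necessary and sufficient.

\begin{Corollary}
Let $F$ be any distribution on $(0,\infty)$, and let $(k_n)$ be a
nondecreasing intermediate sequence.
\begin{enumerate}
\item[(a)] The statements $\cS_n\cinP\cT$, $LS(\cS_n)\cinP1/\alpha$ and
$\bar F\in RV_{-\alpha}$ are equivalent.
\item[(b)] $\cS_n\to\cT$ almost surely if and only if $\bar F\in RV_{-\alpha}$
and $k_n/\log\log n\to\infty$.
\item[(c)] $LS(\cS_n)\to1/\alpha$ almost surely if and only if
$\bar F\in RV_{-\alpha}$ and
$$k_n/(\log\log n\,\log\log\log n)\to\infty.$$
\end{enumerate}
\end{Corollary}

\begin{thebibliography}{99}

\bibitem[Baum et~al.(1971)]{BKS}
L.~E. Baum, M.~Katz and H.~H. Stratton.
Strong laws for ruled sums.
\emph{Ann. Math. Statist.}, 42:625--629, 1971.

\bibitem[Beirlant et~al.(1996)]{BVT}
J.~Beirlant, P.~Vynckier and J.~L. Teugels.
Tail index estimation, Pareto quantile plots, and regression diagnostics.
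\emph{J. Amer. Statist. Assoc.}, 91:1659--1667, 1996.

\bibitem[Bingham et~al.(1987)]{BGT}
N.~H. Bingham, C.~M. Goldie and J.~L. Teugels.
\emph{Regular Variation}. Cambridge University Press, 1987.

\bibitem[Cheng(1992)]{Cheng}
S.~Cheng.
Large deviation theorem for Hill's estimator.
\emph{Acta Math. Sinica (N.S.)}, 8:243--254, 1992.

\bibitem[Cs\"org\H{o} and Viharos(1997)]{CV}
S.~Cs\"org\H{o} and L.~Viharos.
Asymptotic normality of least-squares estimators of tail indices.
\emph{Bernoulli}, 3:351--370, 1997.

\bibitem[Das and Ghosh(2013)]{DG}
B.~Das and S.~Ghosh.
Weak limits for exploratory plots in the analysis of extremes.
\emph{Bernoulli}, 19:308--343, 2013.

\bibitem[Das and Resnick(2008)]{DR}
B.~Das and S.~I. Resnick.
QQ plots, random sets and data from a heavy tailed distribution.
\emph{Stoch. Models}, 24:103--132, 2008.
Numbering follows arXiv:math/0702551.

\bibitem[Deheuvels et~al.(1988)]{DHM}
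P.~Deheuvels, E.~Haeusler and D.~M. Mason.
Almost sure convergence of the Hill estimator.
\emph{Math. Proc. Cambridge Philos. Soc.}, 104:371--381, 1988.

\bibitem[Deheuvels and Mason(1990)]{DM}
P.~Deheuvels and D.~M. Mason.
Nonstandard functional laws of the iterated logarithm for tail empirical and
quantile processes.
\emph{Ann. Probab.}, 18:1693--1722, 1990.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}.
Springer, second edition, 1998.

\bibitem[Drees(2012)]{Drees}
H.~Drees.
Extreme value analysis of actuarial risks: estimation and model validation.
\emph{AStA Adv. Stat. Anal.}, 96:225--264, 2012.

\bibitem[Duffy et~al.(2011)]{DMT}
K.~R. Duffy, C.~Macci and G.~L. Torrisi.
Sample path large deviations for order statistics.
\emph{J. Appl. Probab.}, 48:238--257, 2011.

\bibitem[Ghosh and Resnick(2011)]{GR}
S.~Ghosh and S.~I. Resnick.
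When does the mean excess plot look linear?
\emph{Stoch. Models}, 27:705--722, 2011.

\bibitem[G\"osgens et~al.(2026)]{GPZ}
M.~G\"osgens, B.~P.~G. van Parys and B.~Zwart.
Large and moderate deviations for conservative tail-index estimation.
arXiv:2609.31127, 2026.

\bibitem[Kiefer(1972)]{Kiefer}
J.~Kiefer.
Iterated logarithm analogues for sample quantiles when $p_n\downarrow0$.
In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, volume~1,
pages 227--244, 1972.

\bibitem[Kratz and Resnick(1996)]{KR}
M.~Kratz and S.~I. Resnick.
The qq-estimator and heavy tails.
\emph{Stoch. Models}, 12:699--724, 1996.

\bibitem[Mason(1982)]{Mason}
D.~M. Mason.
Laws of large numbers for sums of extreme values.
\emph{Ann. Probab.}, 10:754--764, 1982.

\bibitem[Matheron(1975)]{Matheron}
G.~Matheron.
\emph{Random Sets and Integral Geometry}. Wiley, 1975.

\bibitem[R\'enyi(1953)]{Renyi}
A.~R\'enyi.
On the theory of order statistics.
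\emph{Acta Math. Acad. Sci. Hungar.}, 4:191--231, 1953.

\bibitem[Schultze and Steinebach(1996)]{SS}
J.~Schultze and J.~Steinebach.
On least squares estimates of an exponential tail coefficient.
\emph{Statist. Decisions}, 14:353--372, 1996.

\bibitem[Viharos(2008)]{Viharos}
L.~Viharos.
Large deviation probabilities for tail index estimators.
\emph{Acta Sci. Math. (Szeged)}, 74:413--423, 2008.

\bibitem[Wichura(1974)]{Wichura}
M.~J. Wichura.
On the functional form of the law of the iterated logarithm for the partial
maxima of independent identically distributed random variables.
\emph{Ann. Probab.}, 2:202--230, 1974.

\end{thebibliography}

\end{document}
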